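# Optimality conditions for two-stage stochastic programs with equilibrium constraints without an integrable Lipschitz modulus

Claude

*Autonomous unpublished manuscript*

**Abstract.** We derive M-stationarity conditions for two-stage stochastic programs with equilibrium constraints without requiring an integrable Lipschitz modulus of the second stage value function. The second stage data are continuously differentiable, and the first stage satisfies a calmness assumption. The conditions concern a prescribed optimal recourse policy. They contain a residual that measures the lack of uniform integrability of the positive difference quotients of the recourse cost. An example shows that the residual is sharp and that the theorem of Xu and Ye (2010) fails as stated. Suppose that the set defining the variational inequality is semialgebraic and that there are at most finitely many atoms. Then exact M-stationarity follows from the almost sure absence of abnormal multipliers along the policy and a one-sided integrable bound on the cost of adjusting it. Neither inf-compactness nor an integrable bound on gradients or multipliers is needed. For linear complementarity constraints with arbitrary random matrices, a nonatomic probability and a full-dimensional polyhedral first stage set, the one-sided bound suffices with no second stage constraint qualification, although the value function may be discontinuous. For nonlinear constraints with a semialgebraic defining set, metric subregularity can serve as the constraint qualification under an additional slope condition.

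**Key words.** stochastic program with equilibrium constraints, M-stationarity, Aumann integral, semialgebraic function, uniform integrability

**AMS subject classifications.** 90C15, 90C46, 90C31, 90C33, 49J52

## 1. Introduction

This paper is concerned with local solutions of the two-stage problem

$$\min_x\ f_1(x)+V(x)\quad\text{s.t.}\quad G(x)\le0,\quad H(x)=0,\quad x\in Q,\tag{1.1}$$

where $V(x):=\mathbb E[v(x,\xi)]$ and $v(x,\xi)$ is the optimal value of

$$\mathcal P(x,\xi):\quad\min_{y,z}\ f_2(x,y,z,\xi)\quad\text{s.t.}\quad0\in F(x,y,z,\xi)+N_C(z),\quad\psi(x,y,z,\xi)\le0.\tag{1.2}$$

The sets $Q\subset\mathbb R^n$ and $C\subset\mathbb R^m$ are closed, $f_1,G,H$ are locally Lipschitz, and $f_2,F,\psi$ are continuously differentiable. The random vector $\xi$ is defined on a complete probability space $(\Omega,\mathcal F,P)$. We fix a feasible point $\bar x$ for which $v(\bar x,\xi)$ is integrable. An *optimal policy* is a measurable $\bar u=(\bar y,\bar z)$ that solves $\mathcal P(\bar x,\xi)$ almost surely.

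Optimality conditions for recourse problems go back to Rockafellar and Wets [22] in the convex case, and to Hiriart-Urruty [13] and Outrata and Römisch [19] in the nonconvex case. Problem (1.1)–(1.2), a stochastic mathematical program with equilibrium constraints (SMPEC), was treated by Xu and Ye [25]. They assume calmness of (1.1), inf-compactness of (1.2), an integrable bound on the $x$-gradients of the data, and the no nonzero abnormal multiplier constraint qualification (NNAMCQ) at all second stage solutions. Their conclusion is that some optimal policy is M-stationary. The proof combines the sensitivity analysis of Lucet and Ye [14] with an exchange of subdifferentiation and expectation. The exchange requires $v(\cdot,\xi)$ to be Lipschitz, with an integrable modulus, on a neighborhood that does not depend on $\xi$.

Later work retains uniformity of this kind. The exchange rule of Mordukhovich and Sagara [17] assumes such a modulus. Mordukhovich and Pérez-Aros [15, 16] use integrable Lipschitzian properties of random multifunctions, Dolgopolik [10] uses integrable growth bounds on codifferentials, and Tao and Xu [24] follow the route of [25]. Atenas et al. [1] derive the modulus from integrable curvature and subgradient bounds. The exact rule of Correa, Hantoute and Pérez-Aros [8] admits non-Lipschitz integrands. It still requires all regular subgradients on a fixed ball to lie within an integrable distance of uniformly pointed cones.

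Our constraint qualifications are imposed scenario by scenario, with no uniformity in their constants or neighborhoods. Under a calmness assumption on the first stage (Assumption 3.1), we obtain the following.

- For positively homogeneous Lipschitz integrands drawn from a semialgebraic family, we prove a multiplier rule in which only the *values* are assumed integrable (Theorem 2.2). The integrable subgradient selection is constructed in the proof.
- We prove M-stationarity up to an explicit residual $\rho$ for each optimal policy that meets the hypotheses of Theorem 3.4, the main result. For semialgebraic $C$ these are metric subregularity and conditions on a linearized second stage problem. For arbitrary closed $C$ they are NNAMCQ and an integrable bound on the Lagrangian gradients at $\bar x$ alone. Inf-compactness is not used.
- For semialgebraic $C$ and at most finitely many atoms, NNAMCQ and a one-sided recourse bound give exact M-stationarity (Corollary 3.6). No integrable bound on gradients or multipliers is assumed.
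- For affine constraints, polyhedral $C$, full-dimensional polyhedral $Q$ and nonatomic $P$, the recourse bound alone suffices (Theorem 4.2). The value function may then jump in every neighborhood of $\bar x$.
- The residual cannot be reduced (Example 3.7). The same example satisfies the hypotheses of [25, Theorems 3.6(ii)–(iii), 3.7 and 3.11] and violates their conclusions. Some hypothesis absent from those statements is therefore unavoidable.

Section 2 develops the exchange rule and the sensitivity results, and section 3 contains the optimality conditions. Sections 4 and 5 treat linear complementarity constraints and classical two-stage programs. Section 6 records the limits of the results.

## 2. Preliminary definitions and results

### 2.1. Notation

The closed unit ball is $\mathcal B$. For a set $A$, we write $\|A\|:=\sup_{a\in A}\|a\|$, $\sigma_A$ for the support function, and $\operatorname{co}A$ for the convex hull. The polar of a cone $K$ is $K^\circ$. As in [23], $T$, $\hat N$ and $N$ denote the tangent, regular normal and limiting normal cones, and $\hat\partial$ and $\partial$ the regular and limiting subdifferentials.

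"Almost every" (a.e.) refers to Lebesgue measure and "almost surely" (a.s.) to $P$. An expectation equals $+\infty$ when the positive part is not integrable. Throughout, $K$ is a nonempty open convex cone.

### 2.2. Variational analysis

For an extended-real-valued function $g$, put

$$D_Kg:=\operatorname{cl}\bigcup_{x\in K}\hat\partial g(x),$$

with $\hat\partial g(x)=\emptyset$ where $g$ is infinite. If $g$ is Lipschitz on $K$, then $D_Kg$ is nonempty and compact and contains $\partial g(x)$ for all $x\in K$. For $f$ Lipschitz near $\bar x$, let

$$f^-(d):=\liminf_{t\downarrow0}\,[f(\bar x+td)-f(\bar x)]/t .$$

This function is Lipschitz and positively homogeneous. We need four standard facts.

**Lemma 2.1.**

(i) *Let $B$ be closed and let $g=\liminf_{s\to\infty}g_s$ be finite on $K$. Suppose that on each closed ball in $K$, for all large $s$, the $g_s$ have a common Lipschitz constant and $\partial g_s\subset B$. Then $D_Kg\subset B$.*

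(ii) *If finitely or countably many functions $g_i$ on $K$ have summable Lipschitz constants and a convergent sum, then $D_K\sum_ig_i\subset\sum_iD_Kg_i$.*

(iii) *If $f$ is Lipschitz near $\bar x$, then $D_Kf^-\subset\partial f(\bar x)$.*

(iv) *If $g$ is Lipschitz and nonnegative on $K$, then $0\in D_Kg+K^\circ$.*

*Proof.* Part (i). Let $\zeta\in\hat\partial g(x)$, $\varepsilon>0$ and $e(x'):=\varepsilon\|x'-x\|-\langle\zeta,x'\rangle$. Then $x$ is the unique minimizer of $g+e$ on a small ball. Choose $s_j\to\infty$ with $g_{s_j}(x)\to g(x)$, and let $x_j$ minimize $g_{s_j}+e$ on that ball. By the common Lipschitz bound, every cluster point $x^*$ of $(x_j)$ satisfies $(g+e)(x^*)\le(g+e)(x)$. Thus $x_j\to x$. Fermat's rule gives $\zeta\in B+\varepsilon\mathcal B$, and we let $\varepsilon\downarrow0$.

Part (ii). The finite case is the sum rule. In the countable case the right side is compact, and (i) applies to the partial sums and any closed $\varepsilon$-neighborhood of that set.

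Part (iii). Apply (i) to the difference quotients with $B=\partial f(\bar x)+\varepsilon\mathcal B$.

Part (iv). Fix $x_0\in K$. Ekeland's principle on $x_0+\operatorname{cl}K\subset K$ gives $0\in D_Kg+\varepsilon\mathcal B+K^\circ$ for every $\varepsilon>0$. The set $D_Kg+K^\circ$ is closed. ∎

### 2.3. Set-valued integration and semialgebraic functions

The Aumann expectation $\mathbb E[A]$ consists of the expectations of the integrable selections of $A$. The space $\Omega$ splits into a nonatomic part and at most countably many atoms, and a random vector is a.s. constant on each atom. The integral of any set-valued mapping over a nonatomic event is convex. If $A$ is measurable with nonempty compact values and $\mathbb E\|A\|<\infty$, then $\mathbb E[A]$ is nonempty and compact and $\sigma_{\mathbb E[A]}=\mathbb E[\sigma_A]$. See [3] and [2, section 8.6].

We use the following properties of semialgebraic objects [11].

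- **(S1)** Sets defined from semialgebraic data by first order formulas are semialgebraic. Semialgebraic set-valued mappings have semialgebraic selections.
- **(S2)** A semialgebraic set with empty interior is null. A semialgebraic mapping is $C^2$ on each cell of a finite cylindrical cell decomposition, which can be chosen compatible with finitely many given semialgebraic sets. In particular, a semialgebraic function is $C^1$ near almost every point at which it is finite.
- **(S3)** For a semialgebraic family of functions of one real variable, there is $N$ such that the domain of each member splits into at most $N$ points and intervals of monotonicity. In particular, one-sided limits exist.

A *semialgebraic random function* is a function $h(x,\omega)=\mathsf h(x,a(\omega))$, where $\mathsf h$ is semialgebraic with values in $[-\infty,\infty]$ and $a$ is an arbitrary random vector. We often suppress $\omega$.

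For an open set $O$, the event $\{D_Kh\cap O\ne\emptyset\}$ is the preimage under $a$ of a countable union of semialgebraic sets, because $K$ and $O$ are countable unions of balls. Hence $D_Kh$ is measurable. The same argument applies to $\ell$ and $\Omega_1$ in Definition 2.5 below.

### 2.4. An exchange rule without an integrable Lipschitz modulus

The proof of the next theorem descends through faces of an Aumann integral. Descent through faces is familiar from Olech's lexicographic arguments [18] and from facial reduction [5]. The additional difficulty here is that an integrable selection has to be found anew in each face.

**Theorem 2.2.** *Let $g$ be Lipschitz and positively homogeneous on $K$. Let $h$ be a semialgebraic random function that is a.s. finite, Lipschitz and positively homogeneous on $K$. Suppose that*

$$h(x)\text{ is integrable and }\ g(x)+\mathbb E[h(x)]\ge0\tag{2.1}$$

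*for a.e. $x\in K$. Then*

$$0\in D_Kg+\operatorname{co}\mathbb E[D_Kh]+K^\circ.\tag{2.2}$$

*Proof.* We use induction on the dimension $n$, the case $n=0$ being trivial. Write $A:=D_Kh$.

*Step 1: an integrable selection.* Choose a cube $U\subset K$ with edges of length $r$ parallel to the axes. Choose $U_0\subset U$ of measure $\nu>0$ on which $\mathbb E|h(x)|$ is bounded. The random variable

$$b:=1+\frac2\nu\int_{U_0}|h(x)|\,dx$$

is integrable. By Markov's inequality, $U_\omega:=\{x\in U:|h(x,\omega)|\le b(\omega)\}$ has measure at least $\nu/2$.

By (S3), the restriction of $h(\cdot,\omega)$ to a line parallel to an axis has at most $N$ intervals of monotonicity, with $N$ independent of the line and of $\omega$. On each of them, the variation of $h$ over the subinterval where $|h|\le b$ is at most $2b$. Fubini's theorem gives

$$\int_{U_\omega}\|\nabla h(x,\omega)\|\,dx\le2nNr^{n-1}b(\omega).$$

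By (S2), it follows that $\operatorname{dist}(0,A)\le4nNr^{n-1}b/\nu$. A measurable least-norm selection $\beta$ of $A$ is therefore integrable.

*Step 2: an exposing direction.* Suppose that (2.2) fails. Let $(\zeta_i)$ be dense in $\mathbb E[A]$. If $g+\max_{i\le j}\langle\zeta_i,\cdot\rangle$ were nonnegative on $K$, Lemma 2.1(ii) and (iv) would give (2.2). So this function is negative at some unit vector $d_j\in K$. Extend $g$ continuously to $\operatorname{cl}K$, and let $d$ be a cluster point of $(d_j)$. Then $g(d)+\sigma_{\mathbb E[A]}(d)\le0$.

Put $\alpha:=\sigma_A(d)\ge\langle\beta,d\rangle$. The integrably bounded mappings $A\cap(\|\beta\|+j)\mathcal B$ increase to $A$. Monotone convergence of their support functions shows that $\alpha$ is integrable and

$$g(d)+\mathbb E[\alpha]\le0.\tag{2.3}$$

*Step 3: translation along $d$.* Let $\tilde K:=K+\mathbb Rd$ and $K_1:=\tilde K\cap d^\perp$. Since $K+\operatorname{cl}K\subset K$, the open sets $K-sd$ increase to $\tilde K$ as $s\to\infty$. On $\tilde K$ define

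$$\tilde g(x):=\liminf_{s\to\infty}\big(g(x+sd)+s\,\mathbb E[\alpha]\big),\qquad\tilde h(x):=\lim_{s\to\infty}\big(h(x+sd)-s\alpha\big).$$

The second formula defines a semialgebraic random function with parameter $(a,\alpha)$. Since $h$ is Lipschitz and $\langle\nabla h,d\rangle\le\alpha$ a.e. on $K$, the expression $h(x+sd)-s\alpha$ is nonincreasing in $s$ once $x+sd\in K$.

If $L$ is the Lipschitz constant of $g$, then (2.3) gives

$$g(x+sd)+s\,\mathbb E[\alpha]\le g(x+sd)-g(sd)\le L\|x\|.$$

For a.e. $x\in K_1$, with respect to Lebesgue measure on $d^\perp$, condition (2.1) holds at $x+sd$ for almost all large $s$. Monotone convergence and the continuity of $g$ then give

$$-\infty<-\mathbb E[\tilde h(x)]\le\tilde g(x)\le L\|x\|.$$

Thus $\tilde g$ and $\tilde h$ satisfy (2.1) a.e. on $K_1$. They are finite at one point, a.s. in the case of $\tilde h$, and they inherit the Lipschitz constants of $g$ and $h$. Hence they are finite, Lipschitz and positively homogeneous on $\tilde K$. By Lemma 2.1(i),

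$$D_{\tilde K}\tilde g\subset D_Kg,\qquad D_{\tilde K}\tilde h\subset A .$$

*Step 4: induction.* We have $\tilde g(x+sd)=\tilde g(x)-s\,\mathbb E[\alpha]$ and $\tilde h(x+sd)=\tilde h(x)+s\alpha$. Their restrictions $g_1,h_1$ to $d^\perp$ therefore satisfy

$$D_{K_1}g_1-\mathbb E[\alpha]\,d\subset D_Kg,\qquad D_{K_1}h_1+\alpha d\subset A.$$

The polar of $K_1$ within $d^\perp$ lies in $K^\circ$. The induction hypothesis gives $0\in D_{K_1}g_1+\operatorname{co}\mathbb E[D_{K_1}h_1]+K^\circ$. The two multiples of $d$ cancel, so (2.2) holds, contrary to our supposition. ∎

**Remark 2.3.** The semialgebraic hypothesis cannot be deleted. Let $k\ge4$ be a random integer with $\mathbb E[k]=\infty$, and let $\vartheta$ be an independent uniform angle. In polar coordinates $(r,\theta)$ on $K=\mathbb R^2$, put

$$\delta:=\operatorname{dist}\big(\theta+\vartheta,\tfrac{2\pi}k\mathbb Z\big),\qquad h:=r\min\{k\delta-\pi,\ k^3\delta-k\}.$$

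Each $h(\cdot,\omega)$ is Lipschitz and nonpositive, and $\mathbb E[h(x)]\ge-(\pi+1/\pi)\|x\|$. So (2.1) holds with $g=4\|\cdot\|$. A regular subgradient has radial component $-k$ where $\delta=0$, and angular component of size at least $k$ elsewhere. Hence $\mathbb E[D_Kh]=\emptyset$.

We now turn to general integrands. Let $\phi(x,\omega)$ be extended-real-valued and measurable in $\omega$, with $\phi(\bar x)$ integrable. Define

$$\Delta_t(d):=\frac{\phi(\bar x+td)-\phi(\bar x)}t,\qquad\chi(d):=\inf_{M>0}\ \limsup_{t\downarrow0}\ \mathbb E\big[(\Delta_t(d)-M)_+\big].$$

The *residual* $\rho\in[0,\infty]$ is the least constant such that $\chi(d)\le\rho\|d\|$ for a.e. $d\in K$. It vanishes if, along almost every ray in $K$, the positive parts of $\Delta_t(d)$ are uniformly integrable for small $t$.

Let $f$ be Lipschitz near $\bar x$. Optimality will enter through the condition

$$f(\bar x+td)+\mathbb E[\phi(\bar x+td)]\ge f(\bar x)+\mathbb E[\phi(\bar x)]\quad\text{for all small }t>0.\tag{2.4}$$

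**Lemma 2.4.** *Fix $d$ satisfying (2.4) and $\chi(d)<\infty$. If $\limsup_{t\downarrow0}\Delta_t(d)\le b$ a.s. and $\mathbb E[b_+]<\infty$, then $b$ is integrable and $f^-(d)+\mathbb E[b]+\chi(d)\ge0$.*

*Proof.* Write $\Delta_t=\min\{\Delta_t,M\}+(\Delta_t-M)_+$ and apply Fatou's lemma to the first term. This gives $\limsup_t\mathbb E[\Delta_t(d)]\le\mathbb E[b]+\chi(d)$. By (2.4), the left side is at least $-f^-(d)$. ∎

**Definition 2.5 (slope condition).** Let $h$ be a semialgebraic random function, and let $A$ be a set-valued mapping that is a.s. constant on each atom. Define:

- $\ell$, the supremum of $\|\nabla h(d)\|$ over those $d\in K$ near which $h$ is finite and $C^1$;
- $\Omega_1$, the event that $h$ fails to be finite and Lipschitz on $K$;
- $\Omega_2$, the union of the atoms on which $A$ is not convex.

The pair $(h,A)$ satisfies the *slope condition* if $P(\Omega_1\cap\Omega_2)=0$ and $\mathbb E[\ell\,1_{\Omega_1\cup\Omega_2}]<\infty$.

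Outside $\Omega_1$, the number $\ell$ is the Lipschitz constant of $h$ on $K$. The slope condition is therefore automatic when $h$ is a.s. Lipschitz on $K$ and $P$ has at most finitely many atoms.

**Theorem 2.6.** *Suppose that (2.4) holds for all $d\in K$ and that $\rho<\infty$. Let $h$ be a positively homogeneous semialgebraic random function such that, for a.e. $d\in K$,*

$$\limsup_{t\downarrow0}\Delta_t(d)\le h(d)\ \text{ a.s.},\qquad\mathbb E[h(d)_+]<\infty.$$

*If $D_Kh\subset A$ a.s. and $(h,A)$ satisfies the slope condition, then*

$$0\in\partial f(\bar x)+\mathbb E[A]+K^\circ+\rho\mathcal B.\tag{2.5}$$

*Proof.* By Lemma 2.4, $h(d)$ is integrable and $f^-(d)+\mathbb E[h(d)]+\rho\|d\|\ge0$ for a.e. $d\in K$. By Fubini's theorem and (S2), for a.e. $d\in K$ the function $h$ is a.s. finite and $C^1$ near $d$. At such points Euler's identity gives $h(d)=\langle\nabla h(d),d\rangle$.

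On $\Omega_1$ put $A_1:=D_Kh\cap\ell\mathcal B$. This mapping is measurable, integrably bounded and a.s. nonempty. For a.e. $d\in K$ we have $h(d)\le\sigma_{A_1}(d)$ a.s. on $\Omega_1$. Let $W:=\mathbb E[1_{\Omega_1}A_1]$.

Let $P_i$ be the probabilities of the atoms in $\Omega_2$, and $h_i$ the values of $h$ on them. By the slope condition,

$$g:=f^-+\rho\|\cdot\|+\sigma_W+\sum_iP_ih_i$$

is Lipschitz and positively homogeneous on $K$. With $\Omega_0:=\Omega\setminus(\Omega_1\cup\Omega_2)$, the pair $g$, $1_{\Omega_0}h$ satisfies the hypotheses of Theorem 2.2. That theorem and Lemma 2.1 give

$$0\in\partial f(\bar x)+\rho\mathcal B+\operatorname{co}\mathbb E[1_{\Omega_1}A]+\mathbb E[1_{\Omega_2}A]+\operatorname{co}\mathbb E[1_{\Omega_0}A]+K^\circ .$$

The mapping $A$ is convex on every atom in $\Omega_0\cup\Omega_1$. Its integrals over $\Omega_0$ and $\Omega_1$ are thus convex, and both convex hulls can be removed. ∎

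### 2.5. Sensitivity analysis of the second stage problem

From now on $\phi(x,\omega):=v(x,\xi(\omega))$, and $\Delta_t$, $\chi$, $\rho$ refer to this integrand. Fix an optimal policy $\bar u$ and a scenario. With $u=(y,z)$, the constraints of (1.2) read $\Phi(x,u)\in\Lambda$, where

$$\Phi:=(\psi,z,-F),\qquad\Lambda:=\mathbb R^{\dim\psi}_-\times\operatorname{gph}N_C .$$

The set $\Lambda$ is closed, and it is semialgebraic if $C$ is. Put

$$\bar p:=(\bar x,\bar u),\quad S:=\Phi^{-1}(\Lambda),\quad q:=\Phi(\bar p),\quad J=(J_x,J_u):=\nabla\Phi(\bar p),\quad c=(c_x,c_u):=\nabla_{x,u}f_2(\bar p).$$

An *M-multiplier* is a vector $\lambda\in N_\Lambda(q)$ with $c_u+J_u^\top\lambda=0$. Writing $\lambda=(\gamma,\tau,-\eta)$ gives the usual pair $(\gamma,\eta)$ of [25, Definition 2.10]. Let

$$\Psi:=\{c_x+J_x^\top\lambda:\ \lambda\text{ is an M-multiplier}\},$$

and note that $c_x+J_x^\top\lambda=\nabla_xf_2+\nabla_x\psi^\top\gamma+\nabla_xF^\top\eta$.

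**Definition 2.7.** *NNAMCQ* holds if $\lambda\in N_\Lambda(q)$ and $J_u^\top\lambda=0$ imply $\lambda=0$. The *metric subregularity constraint qualification* (MSCQ) holds if, for some $\kappa$,

$$\operatorname{dist}(p,S)\le\kappa\operatorname{dist}(\Phi(p),\Lambda)\quad\text{for all }p=(x,u)\text{ near }\bar p.$$

MSCQ allows feasibility to be restored by moving $x$ as well as $u$. It does not make $v(\cdot,\xi)$ continuous. It has the following well-known consequence for $p\in S$ near $\bar p$:

$$\nu\in N_S(p)\ \Longrightarrow\ \nu=\nabla\Phi(p)^\top\lambda\ \text{ for some }\lambda\in N_\Lambda(\Phi(p))\text{ with }\|\lambda\|\le\kappa\|\nu\|.\tag{2.6}$$

Indeed, a unit regular normal is a regular subgradient of $\operatorname{dist}(\cdot,S)$, hence of $\kappa\operatorname{dist}(\Phi(\cdot),\Lambda)$. One then applies [23, Example 8.53 and Theorem 10.6] and passes to the limit.

The *linearized value function* is

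$$h(d):=\inf\{\langle c,(d,w)\rangle:(d,w)\in\mathcal L\},\qquad\mathcal L:=\{(d,w):J(d,w)\in T_\Lambda(q)\}.\tag{2.7}$$

It is positively homogeneous. If $C$ is semialgebraic, it is a semialgebraic random function with parameter $(c,J,q)$, although $f_2,F,\psi$ are only $C^1$.

Estimates like the one in part (ii) below are known in a given direction under directional stability assumptions; see Bai and Ye [4]. We show that MSCQ suffices in almost every direction. The proof uses directional normals in the manner of Gfrerer [12], and is in the spirit of the generic regularity results of Daniilidis and Pang [9]. Parts (i) and (iii) are standard in nature.

**Proposition 2.8.**

(i) *Under MSCQ, $D_{\mathbb R^n}h\subset\Psi$.*

(ii) *Let $C$ be semialgebraic and let MSCQ hold. Then $\limsup_{t\downarrow0}\Delta_t(d)\le h(d)$ for all $d$ outside a null set $Z$. The relation $d\in Z$ is semialgebraic in $(d,J,q)$.*

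(iii) *Under NNAMCQ, MSCQ holds, $\Psi$ is nonempty and compact, and $h$ is finite and Lipschitz on $\mathbb R^n$. Moreover, there is a function $\varphi\ge v(\cdot,\xi)$, Lipschitz near $\bar x$, with $\varphi(\bar x)=v(\bar x,\xi)$ and $\partial\varphi(\bar x)\subset\Psi$.*

*Proof.* Part (i). MSCQ gives $\mathcal L=T_S(\bar p)$. Hence $N_{\mathcal L}(p)\subset N_S(\bar p)$ for all $p\in\mathcal L$, by [23, Proposition 6.27]. Let $\zeta\in\hat\partial h(d)$ and $\varepsilon>0$. For some $r>0$, the function

$$(d',w')\mapsto\langle c,(d',w')\rangle-h(d)-\langle\zeta,d'-d\rangle+\varepsilon\|d'-d\|$$

is nonnegative on $\{(d',w')\in\mathcal L:\|d'-d\|\le r\}$. It is smaller than $\varepsilon r/2$ at some $(d,w)\in\mathcal L$. Ekeland's principle yields $p\in\mathcal L$ within distance $r/2$ of $(d,w)$ such that

$$(\zeta,0)-c\in N_{\mathcal L}(p)+2\varepsilon\mathcal B.$$

Since $N_S(\bar p)$ is closed, $(\zeta,0)-c\in N_S(\bar p)$ for all $\zeta\in D_{\mathbb R^n}h$. Now apply (2.6).

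Part (ii). Let $N_\Lambda(q;e)$ be the set of limits of $\lambda_j\in\hat N_\Lambda(q+t_je_j)$ with $t_j\downarrow0$ and $e_j\to e$. By a diagonal argument, limiting normals produce the same set. Define

$$Z:=\{d:\ \exists w,\ \exists\lambda\in N_\Lambda(q;J(d,w))\ \text{ with }J_u^\top\lambda=0,\ J_x^\top\lambda\ne0\}.$$

The semialgebraicity claim follows from (S1).

Suppose that $Z$ has interior points. Choose witnesses $w(d),\lambda(d)$ that are semialgebraic and $C^1$ near an interior point $d_0$. Put $b:=J_x^\top\lambda(d_0)\ne0$ and

$$e_0(s):=J\big(d_0+sb,\,w(d_0+sb)\big),\qquad\lambda_0(s):=\lambda(d_0+sb).$$

On a small interval $I$ around $0$,

$$\langle\lambda_0(s),e_0'(s)\rangle=\langle J_x^\top\lambda_0(s),b\rangle>0.\tag{2.8}$$

Consider the finite semialgebraic function

$$\delta(s,t):=\inf\{\|e-e_0(s)\|+\|\lambda-\lambda_0(s)\|:\ q+te\in\Lambda,\ \lambda\in\hat N_\Lambda(q+te)\}.$$

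Its lower limit as $t\downarrow0$ is zero, so it tends to zero by (S3). Select semialgebraic $e(s,t)$ and $\lambda(s,t)$ attaining the infimum up to an error $t$.

By (S2), there is a rectangle $I'\times(0,t_0)$, with $I'\subset I$ an open interval, on which $e$ is $C^2$ and each $\partial_s^2e_i$ has constant sign. Each component of $e$ is then convex or concave in $s$. Pointwise convergence therefore implies $\partial_se(s,t)\to e_0'(s)$ on $I'$ [21, Theorem 25.7].

The curve $s\mapsto q+te(s,t)$ lies in $\Lambda$, so $\langle\lambda(s,t),\partial_se(s,t)\rangle=0$. Letting $t\downarrow0$ contradicts (2.8). Hence $Z$ is null.

Now fix $d\notin Z$ and $(d,w)\in\mathcal L$. By (S3), $\operatorname{dist}(q+tJ(d,w),\Lambda)=o(t)$. MSCQ then gives $\operatorname{dist}(\bar p+t(d,w),S)=o(t)$. Let $(d_t,w_t)$ minimize $\|d'-d\|+\|w'-w\|^2$ over $(S-\bar p)/t$. It follows that $(d_t,w_t)\to(d,w)$.

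Suppose that $d_t\ne d$ along a sequence $t\downarrow0$. Along that sequence,

$$-\Big(\frac{d_t-d}{\|d_t-d\|},\ 2(w_t-w)\Big)\in\hat N_S\big(\bar p+t(d_t,w_t)\big).$$

The multipliers supplied by (2.6) are bounded. A cluster point $\lambda$ belongs to $N_\Lambda(q;J(d,w))$ and satisfies $J_u^\top\lambda=0$ and $\|J_x^\top\lambda\|=1$. This contradicts $d\notin Z$.

Thus $\bar u+tw_t$ is feasible for $\mathcal P(\bar x+td,\xi)$ for all small $t$, and $\limsup_t\Delta_t(d)\le\langle c,(d,w)\rangle$. Take the infimum over $w$.

Part (iii). By the coderivative criterion [23, Example 9.44], the mappings $p\mapsto\Phi(p)-\Lambda$ and $u\mapsto\Phi(\bar x,u)-\Lambda$ are metrically regular at the reference points. The first property gives MSCQ. By the second, every $w$ with $(0,w)\in\mathcal L$ is tangent to the feasible set of $\mathcal P(\bar x,\xi)$ at $\bar u$. Hence $h(0)=0$.

Since $N_{T_\Lambda(q)}(0)\subset N_\Lambda(q)$, the mapping $w\mapsto J_uw-T_\Lambda(q)$ is metrically regular at the origin. By homogeneity it is globally metrically regular. Consequently $h(d')\le h(d)+L\|d'-d\|$ for some $L$ and all $d,d'$, so $h$ is finite and Lipschitz.

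Finally, let

$$\varphi(x):=\inf\{f_2(x,u)+\|u-\bar u\|^2:\ (x,u)\in S,\ \|u-\bar u\|\le1\}.$$

At $\bar x$ the unique minimizer is $\bar u$. By [23, Theorem 10.13], (2.6) and NNAMCQ, we have $\partial\varphi(\bar x)\subset\Psi$, and the horizon subdifferential is $\{0\}$. Thus $\varphi$ is Lipschitz near $\bar x$ [23, Theorem 9.13], and $\Psi\ne\emptyset$. The multiplier set is closed. It is bounded, since normalizing an unbounded sequence of multipliers would contradict NNAMCQ. ∎

## 3. Optimality conditions

### 3.1. Calmness and the recourse bound

As in [6, 25], problem (1.1) is *calm* at $\bar x$ if $\bar x$ locally minimizes $f_1+V+\mu(\|G_+\|+\|H\|)$ over $Q$ for some $\mu>0$. When $G$ and $H$ are absent, this is just local optimality. Put

$$f:=f_1+\mu\big(\|G_+\|+\|H\|+\operatorname{dist}(\cdot,Q)\big).$$

**Assumption 3.1.** One of the following holds.

(i) Problem (1.1) is calm at $\bar x$, the set $Q$ is Clarke regular at $\bar x$ (for instance convex), and $K:=\operatorname{int}T_Q(\bar x)$ is nonempty.

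(ii) For some $\mu>0$, the point $\bar x$ is an unconstrained local minimizer of $f+V$. In this case $K:=\mathbb R^n$.

Case (i) allows the second stage to be infeasible for $x\notin Q$. Case (ii) allows any closed $Q$. It follows from calmness whenever $V$ is Lipschitz near $\bar x$ [6, Proposition 2.4.3].

In both cases (2.4) holds for all $d\in K$. In case (i), this is because such rays initially lie in $Q$ [23, Theorem 6.36]. Moreover $K^\circ$ equals the convex cone $N_Q(\bar x)$ in case (i) and $\{0\}$ in case (ii). The sum and chain rules [23, Corollary 10.9 and Theorem 10.49] therefore give

$$\partial f(\bar x)+K^\circ\subset\mathcal G,\tag{3.1}$$

where

$$\mathcal G:=\bigcup_{\eta^H,\ \ 0\le\eta^G\perp G(\bar x)}\Big(\partial f_1(\bar x)+\partial\langle\eta^G,G\rangle(\bar x)+\partial\langle\eta^H,H\rangle(\bar x)+N_Q(\bar x)\Big).$$

**Definition 3.2 (recourse bound).** An optimal policy $\bar u$ has a *recourse bound* in direction $d$ if there are $t_d>0$ and an integrable $\kappa_d$ with the following property. Almost surely, there are feasible points $u_t$ of $\mathcal P(\bar x+td,\xi)$, $0<t<t_d$, such that

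$$f_2(\bar x+td,u_t,\xi)\le v(\bar x,\xi)+t\kappa_d,\qquad\limsup_{t\downarrow0}\|u_t-\bar u\|/t<\infty.$$

The upper limit need not be integrable, and no uniformity in $d$ is required. A recourse bound gives $\Delta_t(d)\le\kappa_d$, and hence $\chi(d)=0$. It also gives $h(d)\le\kappa_d$, as one sees by taking a cluster point $w$ of $(u_t-\bar u)/t$ in (2.7).

### 3.2. First order necessary optimality conditions

We begin with a condition in terms of the value function.

**Theorem 3.3 (value function form).** *Let Assumption 3.1 hold and let $\rho<\infty$. Suppose that $f_2,F,\psi,C$ are semialgebraic, that $P$ has at most finitely many atoms, and that $v(\cdot,\xi)$ is a.s. Lipschitz on some neighborhood of $\bar x$, which may depend on $\xi$. Then*

$$0\in\mathcal G+\mathbb E[\partial_xv(\bar x,\xi)]+\rho\mathcal B.$$

*Proof.* The function $v$ is semialgebraic. So $h_v(d):=\lim_{t\downarrow0}\Delta_t(d)$ exists and is a positively homogeneous semialgebraic random function. It is a.s. Lipschitz, and $D_Kh_v\subset\partial_xv(\bar x,\xi)$ by Lemma 2.1(iii). By Fatou's lemma, $\mathbb E[h_v(d)_+]<\infty$ whenever $\chi(d)<\infty$. The slope condition is automatic. Apply Theorem 2.6 and (3.1). ∎

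The main result concerns a prescribed policy and general $C^1$ data.

**Theorem 3.4 (multiplier form).** *Let Assumption 3.1 hold and let $\rho<\infty$. Let $\bar u$ be any optimal policy for which one of the following holds.*

(a) *$C$ is semialgebraic, MSCQ holds a.s., the function (2.7) satisfies $\mathbb E[h(d)_+]<\infty$ for a.e. $d\in K$, and $(h,\Psi)$ satisfies the slope condition.*

(b) *$C$ is any closed set, NNAMCQ holds a.s., and $\mathbb E\|\Psi\|<\infty$.*

*Then there are measurable M-multipliers $(\gamma,\eta)$ along $\bar u$ such that the Lagrangian gradient below, evaluated at $(\bar x,\bar u,\xi)$, is integrable and*

$$0\in\mathcal G+\mathbb E\big[\nabla_xf_2+\nabla_x\psi^\top\gamma+\nabla_xF^\top\eta\big]+\rho\mathcal B.\tag{3.2}$$

We call $(\bar x,\bar u)$ *M-stationary* if this conclusion holds without the term $\rho\mathcal B$.

**Remark 3.5.** We compare the theorem with [25] before proving it.

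- The proof of [25, Theorem 3.6] treats the bound on the multipliers, and the neighborhood on which the resulting Lipschitz modulus is valid, as independent of $\xi$. If these properties are added as hypotheses, then $\rho=0$, and Assumption 3.1(ii) and (b) hold. Theorem 3.4 then recovers the multiplier rule of [25], with measurable multipliers and without uniform inf-compactness.
- In that setting the conclusion holds for every optimal policy, whereas [25] asserts it for one. This matters. For $v(x)=\min_{|y|\le1}xy$ and $f_1=0$, the maximizer $\bar x=0$ is M-stationary with $\bar y=0$, but it is rejected by the policy $\bar y=1$.
- Alternative (a) covers polyhedra, second-order cones and semidefinite cones. It does not require $\Psi$ to be bounded.

*Proof of Theorem 3.4.* We first prove (2.5) with $A=\Psi$.

Case (a). By Proposition 2.8(ii) and Fubini's theorem, for a.e. $d$ we have $\limsup_t\Delta_t(d)\le h(d)$ a.s. By Proposition 2.8(i), $D_Kh\subset\Psi$ a.s. Theorem 2.6 applies.

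Case (b). The mapping $\Psi$ is measurable: for open $O$, the event $\{\Psi\cap O\ne\emptyset\}$ is the preimage under $(c,J,q)$ of a $\sigma$-compact set. By Proposition 2.8(iii), $\Psi$ has nonempty compact values and $\limsup_t\Delta_t(d)\le\sigma_\Psi(d)$ a.s.

Enumerate the atoms. Let $P_i$ be their probabilities, and let $\varphi_i,\Psi_i$ be the corresponding objects from Proposition 2.8(iii). Let $R_j$ be the complement of the atoms with index at most $j$, and put

$$f_{(j)}:=f+\sum_{i\le j}P_i\varphi_i,\qquad W_j:=\mathbb E[1_{R_j}\Psi].$$

The function $f_{(j)}+\mathbb E[1_{R_j}v(\cdot,\xi)]$ majorizes $f+V$ near $\bar x$ and agrees with it at $\bar x$. Lemma 2.4, applied to the integrand $1_{R_j}v$, gives

$$f_{(j)}^-+\sigma_{W_j}+\rho\|\cdot\|\ge0$$

a.e. on $K$, and hence on all of $K$ by continuity. Lemma 2.1 yields

$$0\in\partial f(\bar x)+\Big(\sum_{i\le j}P_i\Psi_i+\operatorname{co}W_j\Big)+K^\circ+\rho\mathcal B.$$

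The integral of $\Psi$ over the nonatomic part is convex. The set in parentheses therefore lies within distance $2\sum_{i>j}P_i\|\Psi_i\|$ of the compact set $\mathbb E[\Psi]$. Letting $j\to\infty$ gives (2.5).

In both cases, (2.5) and (3.1) provide an integrable selection $\zeta$ of $\Psi$ with $0\in\mathcal G+\mathbb E[\zeta]+\rho\mathcal B$. The mapping

$$\omega\mapsto\{\lambda\in N_\Lambda(q):\ c+J^\top\lambda=(\zeta,0)\}$$

has closed and a.s. nonempty values. Its graph is measurable because $\operatorname{gph}N_\Lambda$ is closed. It has a measurable selection by [23, Theorem 14.8 and Corollary 14.6], and this selection gives (3.2). ∎

**Corollary 3.6.** *Let Assumption 3.1 hold, let $C$ be semialgebraic, and let $P$ have at most finitely many atoms. Suppose that an optimal policy $\bar u$ satisfies NNAMCQ a.s. and has a recourse bound in a.e. direction $d\in K$. Then $(\bar x,\bar u)$ is M-stationary.*

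*Proof.* The recourse bound gives $\rho=0$ and $\mathbb E[h(d)_+]<\infty$ for a.e. $d\in K$. Proposition 2.8(iii) gives MSCQ and the slope condition. Apply Theorem 3.4(a). ∎

In the next two examples, $\xi$ has density $s^{-2}$ on $[1,\infty)$, there are no first stage constraints, and $\bar x=0$.

**Example 3.7 (the residual is sharp).** Let $\theta\ge0$ be a bounded, even, semialgebraic $C^1$ function that vanishes on $[-1,1]$ and satisfies $\int_1^\infty\theta(s)s^{-2}ds=1$. Take $f_1(x)=-x$ and the second stage

$$\min\ \theta(\xi x)+y^2\quad\text{s.t.}\quad0\le z\perp z+1\ge0.$$

Then $v(x,\xi)=\theta(\xi x)$, and $V(x)=|x|$ for $|x|\le1$. So $\bar x=0$ is a local solution.

At $\bar x$, NNAMCQ holds, the $x$-gradients of the second stage data vanish, and the second stage is inf-compact uniformly in $\xi$. All hypotheses of [25, Theorems 3.6, 3.7 and 3.11] are met. However, $\partial_xv(0,\xi)=\Psi=\{0\}$ and $\mathcal G=\{-1\}$, so M-stationarity fails.

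Here $\Delta_t(d)$ is nonnegative, tends to zero a.s., and has mean $|d|$ for small $t$. Hence $\chi(d)=|d|$ and $\rho=1$. Theorem 3.3 and both cases of Theorem 3.4 apply, and their conclusions are false with any smaller radius.

**Example 3.8 (no integrable modulus).** Take $f_1(x)=|x_2|-x_1/2$ and the second stage

$$\min\ y\quad\text{s.t.}\quad0\le z\perp z-x_2\ge0,\quad y\ge0,\quad y\ge x_1-\xi(2z-x_2).$$

Then $v(x,\xi)=(x_1-\xi|x_2|)_+$. Since $P(\xi\le2)=1/2$, we have $f_1+V\ge0$, so $\bar x=0$ is optimal. NNAMCQ holds at $\bar u=0$, and there is a recourse bound with $\kappa_d=\|d\|$. Corollary 3.6 applies.

On the other hand, $v(\cdot,\xi)$ has both gradients $(1,\pm\xi)$ in every neighborhood of $0$, and $\mathbb E[\xi]=\infty$. This excludes an integrable Lipschitz modulus. The two gradients have a bounded sum, so it also excludes the pointed cone condition of [8].

## 4. The case of linear complementarity constraints

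A deterministic MPEC with affine constraints and polyhedral $C$ needs no constraint qualification for M-stationarity [26]. We now prove a stochastic counterpart, which includes $C=\mathbb R^m_+$. Here the linearized value function may jump and its slope need not be integrable. We therefore need a second version of Theorem 2.2.

**Lemma 4.1.** *Let $T$ be a polyhedral convex cone with interior $K\ne\emptyset$, and let $g$ be Lipschitz and positively homogeneous on $T$. Let $h$ be a semialgebraic random function such that, a.s., $h(0)=0$ and $\operatorname{epi}h$ is a finite union of polyhedral convex cones. If (2.1) holds for every $x\in T$, then*

$$0\in D_Kg+\operatorname{co}\mathbb E[D_{\mathbb R^n}h]+K^\circ.$$

*Proof.* We repeat the induction of Theorem 2.2 with $A:=D_{\mathbb R^n}h$. Steps 1 and 2 use neither the continuity of $h$ nor the boundedness of $A$. If the assertion fails, they provide a unit vector $d\in T$ such that $\alpha=\sigma_A(d)$ is integrable and (2.3) holds.

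The function $h$ is proper and lower semicontinuous. By the mean value inequality [7, Theorem 3.2.6], if $h(x)$ is finite and $r<h(x')-h(x)$, then $r<\langle\zeta,x'-x\rangle$ for some regular subgradient $\zeta$ of $h$. Hence $h(x+sd)-s\alpha$ is nonincreasing in $s$. In particular $h(d)\le\alpha$. Since

$$\mathbb E[h(d)]\ge-g(d)\ge\mathbb E[\alpha],$$

we obtain $h(d)=\alpha$ a.s.

Put $E:=\operatorname{epi}h$ and $e:=(d,\alpha)\in E$. The epigraph of $h(\cdot+sd)-s\alpha$ is $E-se=s(E-e)$ for $s>0$. These sets increase with $s$. Because $E$ is a finite union of polyhedra, they coincide with $T_E(e)$ on any given bounded set once $s$ is large.

The limit $\tilde h$ of Step 3 therefore has epigraph $T_E(e)$, which is again a finite union of polyhedral convex cones. Also $\tilde h(0)=0$. The local coincidence of the epigraphs gives $D_{\mathbb R^n}\tilde h\subset A$.

The monotone convergence argument of Step 3 now gives (2.1) for $\tilde g,\tilde h$ at every point of $T+\mathbb Rd$, and the claims about $\tilde g$ are unchanged. The cone $(T+\mathbb Rd)\cap d^\perp$ is polyhedral with relative interior $K_1$. Step 4 completes the induction. ∎

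**Theorem 4.2.** *Let $P$ be nonatomic. Let $C$ and $Q$ be convex polyhedra with $\operatorname{int}Q\ne\emptyset$, and let $F$ and $\psi$ be affine in $(x,y,z)$ for each $\xi$. Suppose that (1.1) is calm at $\bar x$. If an optimal policy $\bar u$ has a recourse bound in every direction $d\in T_Q(\bar x)$, then $(\bar x,\bar u)$ is M-stationary.*

*Proof.* The sets $\Lambda$ and $S$ are finite unions of polyhedra. By Robinson's theorem that polyhedral multifunctions are locally upper Lipschitz [20], MSCQ holds in every scenario.

Near $\bar p$ we have $S=\bar p+\mathcal L$. Thus $\limsup_t\Delta_t(d)\le h(d)$ for every $d$, and taking $d=0$ gives $h(0)=0$. The epigraph of $h$ is a finite union of projections of polyhedral convex cones, and each projection is polyhedral.

Every ray in $T:=T_Q(\bar x)$ initially lies in $Q$, so (2.4) holds on $T$. The recourse bound and Lemma 2.4 give (2.1) on $T$ with $g=f^-$. Lemma 4.1, Lemma 2.1(iii) and Proposition 2.8(i) yield

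$$0\in\partial f(\bar x)+\operatorname{co}\mathbb E[\Psi]+K^\circ.$$

The set $\mathbb E[\Psi]$ is convex because $P$ is nonatomic. We conclude by (3.1) and the selection argument in the proof of Theorem 3.4. ∎

The theorem imposes no moment condition on the random matrices and no bound on the Hoffman constants of the random polyhedra.

**Example 4.3 (discontinuous recourse).** Let $(r,s)$ be the image of $x\in Q=\mathbb R^2$ under rotation by a uniform angle $\xi$. Consider

$$\min\ y-z\quad\text{s.t.}\quad0\le z\perp y\ge0,\quad s\le y,\quad z\le r+y.$$

Then $v=-r$ if $s\le0\le r$, and $v=\max\{s,-r\}$ otherwise. In every scenario, $v$ jumps across the ray $\{s=0<r\}$ issuing from $\bar x=0$. Nevertheless, the optimal value and the solution are bounded in norm by $\|x\|$, so $\bar u=0$ has a recourse bound in every direction. Theorem 4.2 applies to every $f_1$ for which $0$ is a local solution, for instance $f_1=\|\cdot\|$.

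## 5. The classical two-stage stochastic program

For $C=\mathbb R^m$ the equilibrium constraint becomes $F=0$, and M-multipliers are ordinary Lagrange multipliers. In this case no restriction on the atoms is needed.

**Theorem 5.1.** *Let $C=\mathbb R^m$, let $P$ be arbitrary, and let Assumption 3.1 hold. Suppose that an optimal policy $\bar u$ satisfies MSCQ a.s. and has a recourse bound in a.e. direction $d\in K$. Then (3.2) holds with $\rho=0$ and measurable Lagrange multipliers.*

*Proof.* The recourse bound gives $\rho=0$ and $\mathbb E[h(d)_+]<\infty$ for a.e. $d\in K$. By Proposition 2.8(ii) and Lemma 2.4, $h(d)$ is integrable for a.e. $d\in K$. Hence $h$ is a.s. finite a.e. on $K$.

Being the value function of a linear program, $h$ is polyhedral convex. It is therefore a.s. finite and Lipschitz on $K$, and $P(\Omega_1)=0$. The set $\Psi$ is convex, so $\Omega_2=\emptyset$. Theorem 3.4(a) applies. ∎

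Compared with [25, Theorem 5.2], the Mangasarian–Fromovitz condition at all solutions is replaced by MSCQ along the policy. Inf-compactness and the gradient bounds are replaced by the recourse bound.

## 6. Final comments

An integrable Lipschitz modulus serves two purposes in the usual proofs. It prevents the difference quotients from concentrating on rare events, and it makes the multiplier terms integrable. Example 3.7 shows that concentration must be controlled, and $\rho$ is a sharp bound on its effect. In the settings of Corollary 3.6 and Theorems 4.2 and 5.1, integrability of suitable multiplier terms follows from optimality and the recourse bound.

The results are conditions at minimizers and do not estimate the limiting subdifferential of $V$. The integrability obtained is that of the Lagrangian gradient, not of each multiplier separately. For infinitely many atoms with nonconvex $\Psi$, and for nonlinear constraints whose linearized value function is not Lipschitz, we still assume the slope condition. For a nonsemialgebraic set $C$ we still assume $\mathbb E\|\Psi\|<\infty$.
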